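\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}

\title{Regret under Rate-Distortion Attacks on Reinforcement Learning:\\ A Two-Inequality Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attacker who randomizes the transition kernel seen by a reinforcement learning (RL) agent can cause regret even when the agent knows how the attack works. Lu, Lai and Xu bounded this regret from below by a value gap times an optimal decoding error, and tied that error to mutual information. Their proof builds an estimator from the victim's policy and then invokes Fano's inequality. In this paper, we prove their full theorem directly from the definitions, with one displayed calculation for each of its two assertions. The proof needs no auxiliary estimator and no theorem of information theory. Its only analytic input is $\log t\le t-1$. We also show that the bound is tight, and determine which of two readings of the regret makes it true.
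\end{abstract}

\section{Introduction}
An RL agent that trains in a poisoned environment may learn a policy that performs badly in the real one. If the poisoning is a known invertible map, the agent can undo it. Lu, Lai and Xu \cite{llx} therefore let the attacker draw the observed kernel $Y$ at random given the true kernel $X$. Their main result \cite[Theorem 3.1]{llx} turns the victim's remaining uncertainty about $X$ into a lower bound on its regret.

However, their proof uses more than the statement requires. It first converts the victim's policy into an estimator of $X$, defined in two cases, one of which is a nearest-neighbor search among value functions. It compares the errors of this estimator with those of the policy, and then with those of the optimal decoder. Finally, it quotes Fano's inequality from \cite{ct}. The proof there uses the chain rule, the fact that conditioning reduces entropy, the maximum-entropy bound, and the data-processing inequality.

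In this paper, we work only with the posterior $p(\cdot|Y)$. A policy is good for at most one kernel, so the chance that it is good is at most the largest posterior probability. This is the first assertion of the theorem. Comparing the posterior with a two-valued function gives the second. The whole proof is in Section \ref{sec:proof}. Section \ref{sec:limits} concerns the limits of the statement and is not needed for the proof.

\textbf{Related works}: The closest work is \cite{llx}, which contains the only earlier proof of the theorem that we know. Both of our steps have classical sources.

(1) \textbf{From regret to decoding error.} Building an estimator from a low-regret learner is a standard reduction; see the account in \cite[Section 3.1]{zzx}. Chen, Guntuboyina and Zhang \cite[Eq.~(15)]{cgz} instead express a zero-one Bayes risk without data through the prior mass of the parameters for which a decision is good. Our first step applies this viewpoint to the posterior.

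(2) \textbf{From decoding error to entropy.} The second assertion is a form of Fano's inequality \cite{fano}. Short derivations of Fano-type bounds from the data-processing inequality appear in \cite{cgz,gms}. Our second step is the older argument through $\log t\le t-1$, as in Gallager \cite[Section 4.3]{gallager}. We claim no new proof of Fano's inequality. Our contribution is to show that these two elementary steps replace both the construction and the quoted theory in \cite{llx}.

\section{Problem Formulation}
We use the model of \cite{llx}. A Markov decision process (MDP) has a state space $\mathcal S$ of finite size $S$, a finite action space $\mathcal A$, a reward function $r$ with values in $[0,1]$, and a discount factor $\gamma$. Its transition kernel $X$ is drawn once from a finite set $\Omega(X)$, and we put $M=|\Omega(X)|$. For a deterministic policy $\pi:\mathcal S\to\mathcal A$, let $V^\pi_x\in\mathbb R^{\mathcal S}$ be the vector of expected discounted rewards under the kernel $x$ (assumed finite if $\gamma=1$). Let $\pi^*(x)$ be an optimal policy for $x$. The loss of $\pi$ under $x$ is
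\[
L(x,\pi)=\|V_x^{\pi^*(x)}-V_x^{\pi}\|_\infty .
\]

\textbf{Attack setting.} An attack is a joint distribution $p(X,Y)$, with posterior $p(x|y)$. We place no restriction on it, so every cost function and attack budget is covered. After observing $y\in\Omega(Y)$, the victim uses a policy $\pi_y$. In \cite{llx}, this is the policy $\pi^*(\cdot|y)$ that minimizes $\E[L(X,\pi)\mid Y=y]$. We allow any choice of $\pi_y$.

\textbf{Definition:} (Regret) The victim's regret is $R=\E\,L(X,\pi_Y)$.

Both policies are thus evaluated under the true kernel. This is the quantity to which the proof in \cite{llx} applies, and the one computed in its planning experiments. We return to this point in Section \ref{sec:limits}.

Logarithms are natural, since another base only rescales the entropy inequality below, and $0\log0=0$. We write $H(t)=-t\log t-(1-t)\log(1-t)$ for $t\in[0,1]$, and
\[
H(X)=-\E\log p(X),\qquad H(X|Y)=-\E\log p(X|Y),\qquad I(X;Y)=\E\log\frac{p(X|Y)}{p(X)}.
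\]
These definitions give $H(X|Y)=H(X)-I(X;Y)$ at once.

\section{Direct proof of the lower bound on regret}\label{sec:proof}
We first recall the decoding error that appears in the statement.

\textbf{Definition:} (Optimal decoder) An optimal decoder $g$ minimizes $\Pr(X\ne f(Y))$ over all $f:\Omega(Y)\to\Omega(X)$, and $P_e$ is the minimum. Since $\Pr(X=f(Y))=\E\,p(f(Y)|Y)$, we have $1-P_e=\E\max_x p(x|Y)$.

\begin{theorem}[Lu, Lai and Xu \cite{llx}]\label{thm:main}
Suppose that distinct kernels have distinct optimal policies, and that for some $\epsilon>0$ we have $L(x,\pi)>\epsilon$ whenever $\pi\ne\pi^*(x)$. Then, for every attack and every choice of the policies $\pi_y$,
\begin{equation}\label{eq:regret}
R\ge\epsilon P_e
\end{equation}
and
\begin{equation}\label{eq:entropy}
H(P_e)+P_e\log M\ \ge\ H(X|Y)=H(X)-I(X;Y).
\end{equation}
\end{theorem}

\begin{proof}
If $L(x,\pi)<\epsilon$, then $\pi^*(x)=\pi$, and for a given $\pi$ this holds for at most one $x$. Hence the following sum has at most one term:
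\[
1-\frac R\epsilon\ \le\ \Pr\big(L(X,\pi_Y)<\epsilon\big)
\ =\ \E\sum_{x:\,L(x,\pi_Y)<\epsilon}p(x|Y)
\ \le\ \E\max_xp(x|Y)\ =\ 1-P_e .
\]
The first inequality is the expectation of $1-L/\epsilon\le\mathbf 1_{L<\epsilon}$. This proves \eqref{eq:regret}.

Next, let $q(x,y)=1-P_e$ if $x=g(y)$, and $q(x,y)=P_e/M$ otherwise, so that $\sum_xq(x,y)\le1$. The two cases occur with probabilities $1-P_e$ and $P_e$. Thus $q(X,Y)>0$ almost surely, and $-\E\log q(X,Y)=H(P_e)+P_e\log M$. By $\log t\le t-1$,
\[
H(X|Y)-H(P_e)-P_e\log M
=\E\log\frac{q(X,Y)}{p(X|Y)}
\le\E\,\frac{q(X,Y)}{p(X|Y)}-1
=\E\!\!\sum_{x:\,p(x|Y)>0}\!\!q(x,Y)-1\le0 .
\]
This proves \eqref{eq:entropy}.
\end{proof}

The same lines give slightly more. For \eqref{eq:regret}, we used only that no policy has loss below $\epsilon$ under two different kernels, so optimal policies need not be unique. For $M\ge2$, using $P_e/(M-1)$ in the definition of $q$ replaces $\log M$ in \eqref{eq:entropy} by the usual sharper term $\log(M-1)$.

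\section{Tightness of the bound and the definition of regret}\label{sec:limits}
Both examples in this section have $\gamma=0$ and $r(s,a,s')=\mathbf 1_{s'=1}$. From $(s,a)$, the kernel $X_i$ moves to state $1$ with probability $\mu_i(s,a)$, and to state $2$ otherwise. Thus $V^\pi_{X_i}(s)=\mu_i(s,\pi(s))$.

\textbf{Tightness}: Take $\mathcal S=\{1,2\}$, $\mathcal A=\{1,\dots,M\}$ and $\mu_i(s,a)=\mathbf 1_{a=i}$. Under $X_i$, always playing $i$ is optimal and every other policy has loss $1$. So the hypotheses hold for every $\epsilon<1$. The victim achieves $R=P_e$ with $\pi_y=\pi^*(g(y))$, so the right side of \eqref{eq:regret} cannot be multiplied by any constant larger than $1$. Moreover, $p(X,Y)$ is arbitrary here. Any proof of Theorem \ref{thm:main} must therefore prove or quote Fano's bound \eqref{eq:entropy} for all joint distributions.

\textbf{Averaged values}: The definition of regret in \cite[Section 2]{llx} omits the kernel subscripts, and it comes just after the definition of a posterior-averaged value. It could therefore be read as
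\[
\bar R=\E\,\Big\|V_X^{\pi^*(X)}-\E\big[V_X^{\pi_Y}\,\big|\,Y\big]\Big\|_\infty .
\]
Our use of $R$ does not weaken the theorem, because under this other reading the bound is false unless one loses a factor of order $S$.

\begin{theorem}
Under the hypotheses of Theorem \ref{thm:main}, $\bar R\ge\epsilon P_e/S$. For every $S\ge3$, there is an instance satisfying these hypotheses, with $\pi_y=\pi^*(\cdot|y)$, in which
\[
\bar R=\frac1{2S}<\frac25\Big(1-\frac1S\Big)=\epsilon P_e .
\]
\end{theorem}

\begin{proof}
The vector $D=V_X^{\pi^*(X)}-V_X^{\pi_Y}$ has nonnegative entries. The maximum norm of a vector is at least the average of its entries. Applying this inside $\bar R$ and taking expectations gives
\[
\bar R\ge\frac1S\,\E\sum_sD(s)\ge\frac1S\,\E\|D\|_\infty=\frac RS\ge\frac{\epsilon P_e}S .
\]

For the example, let $\mathcal S=\{1,\dots,S\}$ and $\mathcal A=\{a,b\}$. Let $X$ be uniform on the kernels $X_1,\dots,X_S$ of Table \ref{tab:mu}, and let $Y$ be independent of $X$. Then $P_e=1-1/S$.

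\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|}
\hline
 & action $a$ & action $b$\\ \hline
$s=i$ & $1/2$ & $1$\\ \hline
$s\ne i$ & $1$ & $0$\\ \hline
\end{tabular}
\caption{The probabilities $\mu_i(s,\cdot)$}\label{tab:mu}
\end{table}

The optimal policy for $X_i$ plays $b$ at state $i$ and $a$ elsewhere, and has value $1$ at every state. Every other policy has loss at least $1/2$, so the hypotheses hold with $\epsilon=2/5$.

Always playing $a$ has expected loss $1/2$. A policy that plays $b$ at some state $j$ has loss $1$ under every $X_i$ with $i\ne j$, so its expected loss is at least $1-1/S>1/2$. Hence $\pi^*(\cdot|y)$ always plays $a$. Its averaged value is $1-1/(2S)$ at every state, which gives $\bar R=1/(2S)$.
\end{proof}

\section{Conclusion}
We proved the regret bound of Lu, Lai and Xu from two facts: each policy is good for at most one kernel, and $\log t\le t-1$. The bound is tight when policies are evaluated under the true kernel, and it loses a factor of order $S$ when the victim's value is first averaged over the posterior. As in \cite{llx}, the victim commits to a policy after observing $Y$. Agents that keep learning in the true environment are outside the statement.

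\end{document}
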